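# Unit Steps in the Newton Method for Set Optimization: A Logarithmic Threshold for the Armijo Parameter under Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Anshika, Ansari and Zhao proposed a Newton method for set optimization with finitely many strongly convex vector-valued functions. Its convergence rates rest on the assertion that the cone-ordered Armijo test eventually accepts the unit step for every parameter $\beta<1/2$. In this paper, we examine how much of this can be achieved. Let $\kappa$ be the largest ratio between the curvatures of two scalarized objectives. First, we show that the assertion fails for $\beta>1/(1+\kappa)$. We then study directions that solve the quadratic model and pass the test on that model with a unit step. They exist for all $\beta\le1/2$, and we compute one from $O(\log\kappa)$ convex subproblems for $\beta$ of order $1/\log\kappa$. This restores quadratic convergence at regular points when the Hessians are Lipschitz continuous.

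Our main result is that the order $1/\log\kappa$ is optimal when there is a convex constraint given by a separation oracle. For every fixed $\beta\in(0,1/2]$, there are quadratic problems in $n$ variables with $\kappa\le\exp(C/\beta)$ on which every randomized algorithm needs $\exp(n^{c\beta})$ oracle calls to find such a direction, even approximately. Without constraints, we prove an exponential lower bound for general ordering cones, but only for $\beta$ close to $1/2$.

## 1. Introduction

A set optimization problem has the form
$$\text{Minimize }F(x)\quad\text{subject to }x\in X,$$
where the values of $F$ are subsets of $\mathbb R^m$. We compare these sets by the lower set less relation and take $F(x)=\{f^1(x),\dots,f^p(x)\}$. Such maps describe vector optimization under finitely many scenarios [1]. The earlier work closest to ours falls into three groups.

1. *Newton methods with a scalar test.* The quadratically convergent methods for vector optimization in [2, 3] compare the decrease of every objective with a single number, the optimal value of the Newton subproblem. On strongly convex quadratics, the Newton step reaches a Pareto point at once; see [4].

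2. *Methods with the cone-ordered test.* The rule of Fliege and Svaiter [5] compares each objective with its own linearization, so it does not depend on units or on a scalarizing function. Bouza et al. [1] carried it over to set optimization. Ghosh et al. [6] combined it with the Newton direction for $X=\mathbb R^n$. Their Theorems 4.6 and 4.8 assert unit steps and quadratic convergence at regular points for all $\beta<1/2$. In a recent analysis of a second-order method with this test, eventual unit steps are a hypothesis [7, Theorem 3.1].

3. *Lower bounds for fixed points.* Hirsch et al. [8] proved exponential query bounds for Brouwer fixed points by hiding a long path. Rubinstein [9] adapted their construction to constant accuracy in the Euclidean norm.

The rate estimates in [6] need a direction with two properties: it solves the quadratic model, and the model passes the Armijo test at the unit step. In this article, we ask for which $\beta$ such a direction can be found. The answers depend on the curvature ratio $\kappa$ of Definition 2.3.

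| Direction | Range of $\beta$ | Result |
|---|---|---|
| The Newton direction | exactly $\beta\le1/(1+\kappa)$ | Proposition 3.1, Example 3.2 |
| One computable with polynomially many separation calls to $X$ | up to order $1/\log\kappa$, and no further | Theorems 4.1 and 5.4 |
| Any direction | exactly $\beta\le1/2$ | Proposition 3.3 |

A direct reduction from a fixed point problem gives hardness near $\beta=1/2$ (Theorem 5.5). For small $\beta$, the test leaves so much slack that this reduction says nothing. Our main construction places a hard problem at every node of a tree of depth $D$. Along some branches, the model decrease is then $O(D)$, while the curvature term is of order $D^2$.

The lower bounds concern the computation of one direction. They do not exclude fast convergence obtained in other ways, for instance with the scalar test. Their constants are not optimized.

Section 2 fixes the notation, and Section 3 treats the Newton direction and existence. Section 4 gives the corrected method and its convergence. Section 5 proves the lower bounds, and Section 6 concludes.

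## 2. Preliminaries and Definitions

We use the following notation.

- $K\subset\mathbb R^m$ is a closed, convex, pointed and solid cone, with order $\preceq$ and dual cone $K^*$. We fix $e\in\operatorname{int}K$.
- $\Psi_e(z)=\max\{w^\top z:w\in K^*,\ w^\top e=1\}$ is the Gerstewitz function.
- $A\preceq^lB$ means $B\subset A+K$.
- The partition set $P_x$ consists of the tuples $a=(a_j)$ that select, for each minimal element of $F(x)$, one index attaining it.
- A point is *regular* [1] if all weakly minimal elements of its image are minimal and the number of minimal elements is constant near it.

**Assumption 2.1.** The set $X\subset\mathbb R^n$ is closed and convex. Each $f^i$ is twice continuously differentiable. There is $\rho>0$ such that $w^\top f^i$ is $\rho$-strongly convex for all $i$ and all $w\in K^*$ with $w^\top e=1$.

For $X=\mathbb R^n$, this is the setting of [6]. Fix $x\in X$ and $a\in P_x$. Let $\Lambda$ be the compact convex set of tuples $\lambda=(\lambda_j)$ with $\lambda_j\in K^*$ and $\sum_j\lambda_j^\top e=1$. Put $f_\lambda=\sum_j\lambda_j^\top f^{a_j}$ and
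$$g_\lambda=\nabla f_\lambda(x),\qquad q_\lambda(u)=\tfrac12u^\top\nabla^2f_\lambda(x)u,\qquad d_\lambda(u)=-g_\lambda^\top u-q_\lambda(u).$$
These quantities are linear in $\lambda$. The *Newton direction* is the solution of
$$\theta=\max_{u\in X-x}\ \min_{\lambda\in\Lambda}d_\lambda(u).\tag{1}$$
For $X=\mathbb R^n$, this is the subproblem of [6] for the tuple $a$. Given $\beta,\nu\in(0,1)$, the Armijo rule of [6] selects the largest $t\in\{1,\nu,\nu^2,\dots\}$ with
$$f^{a_j}(x+tu)\preceq f^{a_j}(x)+\beta t\,\nabla f^{a_j}(x)^\top u\quad\text{for all }j.\tag{2}$$

**Definition 2.2** (Exact and admissible directions). A direction $u\in X-x$ is

(i) *$\eta$-exact* if some $\lambda\in\Lambda$ satisfies $d_\lambda(v)\le d_\lambda(u)+\eta\theta$ for all $v\in X-x$, and *exact* if this holds with $\eta=0$;

(ii) *$\beta$-admissible* if $d_\mu(u)\ge\frac{\beta}{1-\beta}q_\mu(u)$ for all $\mu\in\Lambda$.

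The exact directions are the weakly minimal solutions of the quadratic model. Admissibility is the test (2) for the model at $t=1$.

**Definition 2.3** (Curvature ratio). We write $\kappa$ for the least number such that $q_\lambda\le\kappa q_\mu$ for all $\lambda,\mu\in\Lambda$.

Let $u(\lambda)$ maximize $d_\lambda$ over $X-x$. It depends continuously on $\lambda$, and its optimality condition gives
$$q_\lambda(u(\lambda)-v)\le d_\lambda(u(\lambda))-d_\lambda(v)\quad\text{for all }v\in X-x.\tag{3}$$
By the minimax theorem, (1) has a saddle point $(u(\lambda),\lambda)$. This remains true when a linear function of $\lambda$ is subtracted from the objective.

## 3. Conditions for a Unit Step

We begin with the Newton direction.

**Proposition 3.1.** *The Newton direction is exact, and it is $\beta$-admissible for $\beta\le1/(1+\kappa)$.*

*Proof.* Let $(u,\lambda)$ be a saddle point of (1), so that $u=u(\lambda)$. By (3) with $v=0$, we have $d_\mu(u)\ge d_\lambda(u)\ge q_\lambda(u)\ge q_\mu(u)/\kappa$ for every $\mu$. ∎

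**Example 3.2.** Let $1/(1+\kappa)<\beta<1/2$. Take $p=1$, $K=\mathbb R^2_+$, $e=(1,1)$, $X=\mathbb R^2$ and
$$f^1(s,r)=\tfrac12\big(s^2+r^2,\ \kappa s^2+(r-1)^2\big).$$
Put $c=\beta/(1-\beta)$ and $h=\frac12(\kappa-1)s^2$. Consider the open set
$$\Omega=\{(s,r):0<h<r<(c\kappa-1)/(\kappa-1)\}.$$
At a point of $\Omega$, the direction $u=(-s,-h)$ leads to the minimizer of a convex combination of the two components. It decreases both by $\frac12s^2+rh-\frac12h^2$, so it is the Newton direction. For the second component,
$$d_2(u)\le\tfrac12s^2\big(1+(\kappa-1)r\big)<\tfrac12c\kappa s^2\le c\,q_2(u).$$
Hence the unit step is rejected. Every $t\le1-\beta$ passes (2), so the selected step lies in $[\nu(1-\beta),\nu]$. The next iterate is again in $\Omega$, because $(1-t)^2h<r-th$.

From any start in $\Omega$, the iterates therefore converge to a point $\bar x=(0,\bar r)$, and
$$t_k<1,\qquad\|x_k-\bar x\|\ge(1-\nu)^k|s_0|\quad\text{for all }k.$$
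The Hessians are constant and every point is regular. Thus the unit step assertion of [6, Theorem 4.6] and the quadratic rate of [6, Theorem 4.8] fail as stated. The range in Proposition 3.1 cannot be enlarged.

Other exact directions do better. The following argument is modelled on Negishi's adjustment of welfare weights [10].

**Proposition 3.3.** *An exact $\frac12$-admissible direction always exists. If $X=\mathbb R^n$ and $\beta>1/2$, no nonzero exact direction is $\beta$-admissible.*

*Proof.* The linear function $\mu\mapsto q_\mu(u(\lambda))-d_\mu(u(\lambda))$ depends continuously on $\lambda$. A continuous variational inequality on a compact convex set has a solution, so some $\lambda$ maximizes its own function over $\Lambda$. The value at $\mu=\lambda$ is nonpositive by (3) with $v=0$. This proves the first claim. If $X=\mathbb R^n$, then $d_\lambda(u(\lambda))=q_\lambda(u(\lambda))$, which proves the second. ∎

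## 4. Corrected Newton Method and Its Convergence Analysis

We solve the Newton subproblem several times. In each round, every objective is compensated for the curvature that it met in the earlier corrections.

**Algorithm 1.**

*Step 1* (Inputs). Choose $x_0\in X$, an integer $L\ge1$, $0<\beta<1/(12L+1)$ and $\nu\in(0,1)$. Set $k=0$.

*Step 2* (Partition set). Choose $a^k\in P_{x_k}$ with the largest value $\theta$ in (1). Stop if $\theta=0$.

*Step 3* (Direction). Put $u^0=0$. For $l=1,\dots,L$, let $u^l$ solve
$$\theta_l=\max_{u\in X-x_k}\ \min_{\mu\in\Lambda}\Big[d_\mu(u)-\frac1{12}\sum_{i=1}^{l-1}q_\mu(u^i-u^{i-1})\Big].\tag{4}$$
Set $u_k=u^L$.

*Step 4* (Update). Find $t_k$ from (2), set $x_{k+1}=x_k+t_ku_k$, increase $k$, and go to Step 2.

Problem (4) is the convex problem (1) with a constant vector added to the model of each $f^{a_j}$.

**Theorem 4.1** (Upper bound). *Let $\kappa\le3^{L-1}$ and $0\le\eta\le6^{-L-1}$. Suppose that each $u^l$ is feasible in (4) and has objective value at least $\theta_l-\eta\theta$. Then $u^L$ is $\eta$-exact and $\frac1{12L+1}$-admissible.*

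*Proof.* Let $(\hat u,\lambda)$ be a saddle point of the last subproblem. Put $\sigma=\eta\theta$ and $\delta_i=q_\lambda(u^i-u^{i-1})$. For $1\le l\le L$,
$$d_\lambda(\hat u)=\theta_L+\frac1{12}\sum_{i<L}\delta_i,\qquad d_\lambda(u^l)\ge\theta_l-\sigma+\frac1{12}\sum_{i<l}\delta_i.$$
The case $l=L$ shows that $u^L$ is $\eta$-exact.

Define $R_l=12\sigma+\sum_{i=l}^{L-1}\delta_i$ for $1\le l\le L$, and $R_0=R_1+12\theta$. Since $\theta=\theta_1\ge\dots\ge\theta_L$, inequality (3) gives
$$0\le q_\lambda(\hat u-u^l)\le\theta_L-\theta_l+\frac{R_l}{12}\le\frac{R_l}{12}\qquad(1\le l\le L).\tag{5}$$
It also gives $q_\lambda(\hat u-u^0)\le d_\lambda(\hat u)\le R_0/12$. As $q_\lambda(v+v')\le2q_\lambda(v)+2q_\lambda(v')$, we obtain
$$\delta_l\le(R_l+R_{l-1})/6\qquad(1\le l\le L).\tag{6}$$

For $l<L$, we have $\delta_l=R_l-R_{l+1}$, so (6) becomes
$$R_l-\tfrac13R_{l-1}\le2\big(R_{l+1}-\tfrac13R_l\big).$$
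Moreover, $R_L-\frac13R_{L-1}\le8\sigma$. Backward induction yields $R_l\le\frac13R_{l-1}+2^{L+2}\sigma$ for $1\le l\le L$. Together with $R_0=R_1+12\theta$, this implies
$$R_l\le6\cdot3^{1-l}\theta+6\cdot2^L\sigma\qquad(0\le l\le L).$$

Now (5) with $l=1$ and (6) with $l=L$ give
$$\theta_L\ge\tfrac12\theta-2^{L-1}\sigma,\qquad\tfrac1{12}\kappa\delta_L\le\tfrac13\theta+\tfrac1{18}6^L\sigma.$$
Since $\sigma\le6^{-L-1}\theta$, it follows that $\theta_L-\sigma\ge\frac1{12}q_\mu(u^L-u^{L-1})$ for every $\mu$. By the Cauchy–Schwarz inequality,
$$d_\mu(u^L)\ge\frac1{12}\sum_{i=1}^Lq_\mu(u^i-u^{i-1})\ge\frac1{12L}\,q_\mu(u^L).\qquad∎$$

**Remark 1.** Suppose that $X$ is given by a separation oracle and by inner and outer balls. The ellipsoid method [11] solves (4) to the required accuracy with a number of calls polynomial in $n$ and in the logarithms of the radii, the magnitude of the data and $1/(\eta\theta)$. On the instances of Theorem 5.4, with $\eta=n^{-2}$, this number is polynomial in $n$.

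### 4.1 Convergence analysis

Next, we show that exactness and admissibility suffice for the rates asserted in [6]. The comparison of function values with those at the limit follows [4, 7].

**Theorem 4.2** (Superlinear and quadratic convergence). *Let Assumption 2.1 hold, and let $0<\beta<\beta'\le1/2$. Let $x_{k+1}=x_k+t_ku_k$, where $u_k$ is exact and $\beta'$-admissible for some $a^k\in P_{x_k}$, and $t_k$ is given by (2). Suppose that $\{x_k\}$ has a regular accumulation point $\bar x$. Then $t_k=1$ for large $k$, and $x_k\to\bar x$ Q-superlinearly. If the Hessians are locally Lipschitz continuous, the convergence is Q-quadratic.*

*Proof.* Admissibility gives $g_\lambda^\top u_k\le-\frac\rho2\|u_k\|^2$ for all $\lambda$. Hence (2) implies $F(x_{k+1})\preceq^lF(x_k)$. It also shows that the coercive function $\min_i\Psi_e(f^i(x))$ decreases by at least $\frac12\beta\rho t_k\|u_k\|^2$. Thus $\{x_k\}$ is bounded, and so is $\{u_k\}$. The Hessians are bounded on bounded sets, so $\inf_kt_k>0$. Consequently, $u_k\to0$.

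Let $\omega_k$ be the largest oscillation of $\nabla^2f_\lambda$ on $[x_k,x_k+u_k]$ over all $\lambda$. Then $\omega_k\to0$, and
$$f_\lambda(x_k+u_k)-f_\lambda(x_k)-\beta g_\lambda^\top u_k\le\tfrac12\big(\omega_k-(\beta'-\beta)\rho\big)\|u_k\|^2.$$
Therefore $t_k=1$ for large $k$.

Suppose that $x_k$ and $x_{k+1}$ lie in a sufficiently small ball around $\bar x$, and write $a=a^k$. Each $f^{a_j}(\bar x)$ is weakly minimal in $F(\bar x)$, since strict domination is an open condition. By regularity, it is minimal. Monotonicity gives $F(\bar x)\preceq^lF(x_{k+1})$, so $f^i(\bar x)\preceq f^{a_j}(x_{k+1})$ for some $i$. As $K$ is closed and the ball is small, this forces $f^i(\bar x)\preceq f^{a_j}(\bar x)$, and these two vectors are then equal. Thus $f_\lambda(\bar x)\le f_\lambda(x_{k+1})$ for every $\lambda$.

Choose $\lambda$ with $u_k=u(\lambda)$. Strong convexity and the optimality condition for $u(\lambda)$ give
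$$\tfrac\rho2\|x_{k+1}-\bar x\|^2\le\nabla f_\lambda(x_{k+1})^\top(x_{k+1}-\bar x)\le\omega_k\|u_k\|\,\|x_{k+1}-\bar x\|.$$
Since $\|u_k\|\le\|x_k-\bar x\|+\|x_{k+1}-\bar x\|$, we obtain $\|x_{k+1}-\bar x\|\le(4\omega_k/\rho)\|x_k-\bar x\|$ for large $k$. Because $u_k\to0$, this applies inductively from any sufficiently late iterate close to $\bar x$. In the Lipschitz case, $\omega_k=O(\|u_k\|)=O(\|x_k-\bar x\|)$. ∎

By Theorem 4.1, this result covers Algorithm 1 whenever $\kappa\le3^{L-1}$ along the iterates.

## 5. Lower Bounds

In this section, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ are normalized by averaging over coordinates. The mean of the coordinates of $z$ is $\bar z$, and $|\cdot|$ is the ordinary Euclidean norm. The support function of a set $\Gamma$ is $\sigma_\Gamma$.

### 5.1 A hard variational inequality

We first build an affine variational inequality whose feasible set hides a path. The moves below are a discrete version of the displacement field in [8], and their encoding follows the idea of imitation games [12].

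For a probability vector $\pi$ on $\{0,\dots,T\}$, put $V_i=\sum_j\min\{(j-i)^2,25\}\pi_j$. Consider the following moves.

| Move | Cost | Target |
|---|---|---|
| forward from $i$ | $2V_i$ | $\min\{i+1,T\}$ |
| backward from $i$ | $V_i+5$ | $\max\{i-1,0\}$ |
| reset | $11$ | $0$ |

**Lemma 5.1.** *Suppose that $\pi$ is the law of the target of a random move. If every move used costs at most $1/10$ more than the cheapest move, then $\pi_T=1$.*

*Proof.* If a move from $i$ is used, then $V_i\le6.1$ and $V_i\le V_j+0.1$ for all $j$.

Suppose that no forward move is used, and let $i$ be the largest atom of $\pi$. If $i>0$, the backward move from $i+1$ is used. At least $3/4$ of the mass is then at distance less than $5$ from $i+1$. Hence $V_i\le V_{i+1}-3/4$, a contradiction. If $i=0$, the forward move from $0$ costs $0$ while the moves used cost at least $5$, again a contradiction.

Thus some forward move is used. Comparison with the backward move from the same position shows that it costs at most $10.2$. So reset is not used.

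Let $i_-\le i_+$ be the extreme positions from which moves are used. Minkowski's inequality gives $\min\{i_+-i_-,5\}\le2\sqrt{6.1}<5$. All atoms lie in $[i_--1,i_++1]$, so $V_i$ is a monic quadratic polynomial in $i$ on $[i_-,i_+]$. If $i_+-i_-\ge2$, then $V_{i_-+1}\le\max\{V_{i_-},V_{i_+}\}-1$, which is impossible.

Hence $i_+-i_-\le1$, and $V_i\le4$ at every position used. This excludes backward moves. If $i_-<T$, all atoms lie in $\{i_-+1,i_-+2\}$, which gives the contradiction $V_{i_-+1}\le V_{i_-}-1$. ∎

Let $J=6N$. Identify a triple $(\xi,r,c)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$ with $(\xi,r,c\mathbf 1,-\xi,-r,-c\mathbf 1)\in\mathbb R^J$. These vectors form a subspace $E$ and have mean zero. Put
$$W=E\cap[-1,1]^J,\qquad A(\xi,r,c)=(r,0,-1).$$
The affine map $A$ sends $W$ into $W$. It is nonexpansive for both $\|\cdot\|$ and $\|\cdot\|_\infty$. For a compact convex set $\Gamma\subset W$ and $w\in\Gamma$, let
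$$\operatorname{gap}(w)=\max_{w'\in\Gamma}\langle w'-w,A(w)\rangle.$$
A *query* $z$ returns $\sigma_\Gamma(z)$ and a maximizer. Fix $\tau=10^{-5}$ and $\epsilon=\tau^2/8$.

**Lemma 5.2.** *There is a random compact convex set $\Gamma\subset W$ with nonempty interior in $E$, together with a rule for choosing maximizers, such that the following holds for every randomized algorithm. With probability at least $1-88\exp(-2\epsilon N)$, none of its first $Q=\lfloor\exp(\epsilon N)\rfloor$ queries is within distance $\epsilon$ of $\{A(w):w\in\Gamma,\ \operatorname{gap}(w)\le\epsilon\}$.*

*Proof.* Let $T=8Q$, and let $\psi_0,\dots,\psi_T$ be independent and uniform in $\{\pm1\}^N$. Put
$$\xi_i=\frac1{330}\sum_j\big(25-(j-i)^2\big)_+\psi_j.$$
The coefficients in this sum add up to at most $1/2$. Represent the forward, backward and reset moves by
$$\big(2\xi_i,\psi_{\rm target},\tfrac{50}{330}\big),\qquad\big(\xi_i,\psi_{\rm target},\tfrac{30}{330}\big),\qquad\big(0,\psi_0,\tfrac{11}{330}\big).$$
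Let $B=\{\xi:\|\xi\|_\infty\le1,\ \|\xi\|\le\tau\}$. Call the points of $B\times B\times[\frac{30}{330},\frac{50}{330}]$ *decoys*. Let $\Gamma$ be the convex hull of the moves and the decoys. When a decoy is optimal, the oracle returns one selected from the query alone. Otherwise it returns the first optimal move in a fixed order.

*Solutions reveal $\psi_T$.* By Hoeffding's inequality, $|\langle\psi_i,\psi_j\rangle|\le\tau$ for all $i\ne j$, except with probability at most $72Q^2\exp(-\tau^2N/2)$. Assume this, and let $w=(\xi,r,c)$ have gap at most $\epsilon$. Write $w$ as a mixture of moves and decoys, and assign to $(\xi',r',c')$ the cost $c'-\langle\xi',r\rangle$. The mean excess over the least cost is at most $3\epsilon\le\tau^2$.

Delete the terms with excess above $\tau$ and renormalize. Their total weight is at most $\tau$, so $r$ changes by at most $2\tau$. Against the new $r$, the remaining terms have excess at most $5\tau$. None is a decoy, since decoys cost at least $\frac{30}{330}-\tau$ and reset costs $\frac{11}{330}$. After multiplication by $330$, the costs of moves agree with those of Lemma 5.1 up to $330\tau$. As $330\cdot7\tau<1/10$, that lemma shows that the original $r$ satisfies $\|r-\psi_T\|\le2\tau$.

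*Queries do not reveal $\psi_T$.* By orthogonal projection, we may assume that queries lie in $E$. Say that $z=(z_1,z_2,z_3)$ *sees* $i$ if $\langle\psi_i,z_b\rangle>\sigma_B(z_b)$ for $b=1$ or $b=2$. We have
$$\sigma_B(z_b)=\min\{\|z'\|_1+\tau\|z''\|:z_b=z'+z''\}.$$
As in [13], Hoeffding's inequality applied to $z''$ shows that a query independent of $\psi_i$ sees $i$ with probability at most $2\exp(-\tau^2N/2)$.

We now use the standard truncation argument for hidden chains; see [14]. Consider the run in which query $j$ is answered after deleting all moves from positions above $8j-4$. In this run, query $j$ depends only on the random seed and on $\psi_0,\dots,\psi_{8j-8}$. Except with probability at most $16Q^2\exp(-\tau^2N/2)$, no query $j\le Q$ sees an index above $8j-8$.

A deleted move involves only such indices, so some decoy is at least as good for that query. Hence this run coincides with the true run, and no query sees $T$. However, a query within distance $\epsilon$ of the stated set has $\|z_1-\psi_T\|\le1/2$, and therefore sees $T$. Adding the two failure probabilities finishes the proof. ∎

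### 5.2 Amplification on a tree

In the next estimate, it is essential that the constant does not depend on $D$.

**Lemma 5.3.** *Let $(G_i)_{i\le D}$ and $(G'_i)_{i\le D}$ be $[0,1]$-valued sequences adapted to a filtration $(\mathcal F_i)$. Suppose that each of $G_i$ and $G_i'$ is positive with conditional probability at most $\gamma<1$, given $\mathcal F_{i-1}$. Put $Y=\sum_{i=1}^DG_1\cdots G_i$, and define $Y'$ likewise. Then*
$$\mathbb E(Y-Y')^2\le C_\gamma\sum_i\mathbb E(G_i-G_i')^2,$$
*where $C_\gamma$ depends only on $\gamma$.*

*Proof.* Put $a_i^2=\mathbb E(G_i-G_i')^2$ and $T_i=1+G_{i+1}+G_{i+1}G_{i+2}+\cdots$. Minkowski's inequality gives $\mathbb E[T_i^2\mid\mathcal F_i]\le b:=(1-\sqrt\gamma)^{-2}$. By telescoping,
$$Y-Y'=\sum_iZ_i,\qquad Z_i=G_1'\cdots G_{i-1}'(G_i-G_i')T_i.$$
Clearly $\mathbb EZ_i^2\le ba_i^2$. For $i<j$, we have $T_i\le(j-i+1)T_j$. Conditioning on $\mathcal F_j$ and applying the Cauchy–Schwarz inequality, we get
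$$\begin{aligned}\mathbb E|Z_iZ_j|&\le b(j-i+1)\,\mathbb E\big[|G_i-G_i'|\,G'_{i+1}\cdots G'_{j-1}\,|G_j-G_j'|\big]\\&\le b(j-i+1)\gamma^{(j-i-1)/2}a_ia_j.\end{aligned}$$
The coefficients are summable in $j-i$, and $2a_ia_j\le a_i^2+a_j^2$. ∎

We can now prove the main theorem.

**Theorem 5.4** (Optimality of the logarithm). *There are absolute constants $c,C>0$ such that the following holds for each $\beta\in(0,1/2]$ and infinitely many $n$. There are a quadratic map $F$ satisfying Assumption 2.1, a point $x_0$, and a random compact convex set $X\subset\mathbb R^n$ containing $x_0$, equipped with a separation oracle, such that:*

(i) *$p=1$, the cone $K$ is polyhedral, and $\kappa\le\exp(C/\beta)$;*

(ii) *$X$ contains a fixed ball of radius $n^{-3}$ and lies in a fixed ball of radius $n^3$;*

(iii) *a randomized algorithm that knows $F$, $K$, $x_0$ and these balls, and makes at most $\exp(n^{c\beta})$ oracle calls, finds a $\beta$-admissible $n^{-2}$-exact direction at $x_0$ with probability $o(1)$.*

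*The statement also holds with (i) replaced by the following: $K=\mathbb R^2_+$, $p\le n$, $\kappa\le n$, and every point of $X$ is regular.*

*Proof.* **Constants and states.** Put
$$\alpha=\frac{\epsilon}{1000},\quad\gamma=\frac{1+4\alpha}{1+\epsilon/120}<1,\quad\varphi=\frac{\alpha\epsilon}{16},\quad C_0=2\Big(\frac{60}{\epsilon}\Big)^2C_\gamma,\quad\zeta=\frac1{4C_0}.$$
A *state* is a point $s=(z,v)$ of the compact convex set
$$S=\{(z,v)\in\mathbb R^J\times\mathbb R^J:\ \bar z=0,\ -1/\alpha\le z_j\le4\text{ for all }j,\ z-v\in W\}.$$
Write $\|s\|^2=\|z\|^2+\|v\|^2$ and $\Delta(s)=A(z-v)-v$. The map $\Delta$ is $3$-Lipschitz, its values have mean zero, and
$$-6\le\Delta_j(s)\le2-z_j\le2+1/\alpha.\tag{7}$$
Consequently,
$$\text{at most a fraction }(1+\epsilon/120)^{-1}\text{ of the indices }j\text{ have }\Delta_j(s)>\epsilon/20.\tag{8}$$
Let $\chi$ equal $0$ on $(-\infty,\epsilon/20]$, equal $1$ on $[\epsilon/10,\infty)$, and be affine in between.

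**The tree.** Take the $J$-ary tree of depth $D$. A leaf $\ell=(j_1,\dots,j_D)$ passes through the internal nodes $\nu_i=(j_1,\dots,j_{i-1})$. For an assignment $s=(s^\nu)$ of states to the internal nodes, define
$$G_i=\chi\big(\Delta_{j_i}(s^{\nu_i})\big),\qquad Y_\ell(s)=\sum_{i=1}^DG_1\cdots G_i,$$
$$P_\ell(s)=\sum_{i=1}^D\Big[\frac{z^{\nu_i}_{j_i}+v^{\nu_i}_{j_i}}\alpha-\frac12\|s^{\nu_i}\|^2\Big].$$
There is an absolute constant $C_1$ with $|P_\ell(s)|+9D\le C_1D$. Choose
$$D=\lfloor4C_1/(\beta\zeta)\rfloor+1.\tag{9}$$
From now on, $D$ is fixed and $N\to\infty$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on $D$, but they are uniform over nodes and leaves.

**The feasible set.** The variables are $x=(s,y,b,h,t)$. There are scalars $y_\ell,b_\ell$ for each leaf, and $s^\nu\in\mathbb R^{2J}$, $h^\nu\in\mathbb R$, $t^\nu\in\mathbb R^J$ for each internal node. Thus $2J^D\le n\le10J^D$. Let $X_0$ be the convex hull of the *pure points*
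$$\big(s,\ (Y_\ell(s))_\ell,\ (P_\ell(s)+\zeta Y_\ell(s)^2)_\ell\big),\qquad s^\nu\in S\text{ for all }\nu.$$
With $\Gamma$ from Lemma 5.2, define $X$ by
$$\operatorname{dist}\big((s,y,b),X_0\big)\le n^{-3},\qquad\sigma_\Gamma(v^\nu)\le h^\nu\le9,\qquad0\le t^\nu_j\le n^2,$$
where the distance is taken in the norm $|\cdot|$. Note that $|\sigma_\Gamma(v)|\le\|v\|_1\le9$ for every state.

Only the middle constraints depend on $\Gamma$. Hence one separation call can be answered with at most $n$ queries to $\Gamma$.

Let $x_0$ consist of the pure point with $s^\nu=(A(0),A(0))$ for all $\nu$, together with $h=9$ and $t=0$. Since $\Delta(s^\nu)=0$, it has $y=0$. Changing $h$ to $5$ and $t$ to $1$ gives the center of an inner ball as in (ii). For large $n$, we have $|x|^2\le n^5$ on $X$, which gives the outer ball.

**The objectives.** Put
$$U_\ell(x)=b_\ell-\zeta y_\ell^2+\sum_{i=1}^D\big[t^{\nu_i}_{j_i}-(1+3\alpha)\bar t^{\,\nu_i}-h^{\nu_i}\big],\qquad\phi_\ell(x)=-U_\ell(x)+n^{-8}|x|^2.$$
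Let $\Lambda$ be the set of probability vectors on the leaves with $\frac12\le J^D\lambda_\ell\le\varphi^{-D}$, and let $\lambda^0$ be the uniform one. Write $U_\lambda=\sum_\ell\lambda_\ell U_\ell$, and define $\phi_\lambda$ likewise. Take $f^1=(\phi_\ell)_\ell$, $K^*=\operatorname{cone}\Lambda$ and $e=\mathbf 1$. Then $\kappa\le2\varphi^{-D}\le\exp(C/\beta)$, which proves (i).

For the last assertion of the theorem, drop the upper bound in the definition of $\Lambda$. Number the leaves, take $e=(1,1)$, and put
$$f^\ell=\tfrac12(\phi_{\lambda^0}+\phi_\ell)(1,1)+M\ell\,(1,-1).$$
For large $M$, these values are pairwise incomparable near $X$, so all points of $X$ are regular. Up to constants, the scalarizations are again the functions $\phi_\lambda$ with $\lambda\in\Lambda$, and $\kappa\le J^D+1\le n$. The rest of the proof covers both versions.

**Consequences of a successful output.** Suppose that $x-x_0$ is $\beta$-admissible and $n^{-2}$-exact. On $X$,
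$$U_{\lambda^0}=O(1)-3\alpha\sum_\nu\lambda^0(\nu)\,\bar t^{\,\nu},\tag{10}$$
where $\lambda(\nu)$ denotes the mass of the leaves below $\nu$. Hence $\theta=O(1)$. Lowering $h$ at $x_0$ also shows that $\theta\ge1$.

Move $(s,y,b)$ to its nearest point in $X_0$, and raise $h^\nu$ to $\sigma_\Gamma(v^\nu)$ where necessary. Each coordinate changes by at most $n^{-3}$. The resulting point, still called $x$, satisfies
$$U_\mu(x)-U_\mu(x_0)\ge\beta\zeta\sum_\ell\mu_\ell y_\ell^2-o(1)\quad\text{for all }\mu\in\Lambda.\tag{11}$$
For some $\lambda\in\Lambda$, it also satisfies
$$U_\lambda(x')\le U_\lambda(x)+O(n^{-2})\quad\text{for all }x'\in X.\tag{12}$$

The vectors $A(z^\nu-v^\nu)$ can be computed from the output without knowing $\Gamma$. Append them to the list of queries. Choose the absolute constant $c$ so small that $c\beta<1/D$. For large $N$, there are then fewer than $\exp(\epsilon N)$ queries in total. It suffices to derive a contradiction on the event of Lemma 5.2.

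**Step 1: the conditional weights are bounded.** Write the conditional $\lambda$-probability of child $j$ at node $\nu$ as $(1+\alpha\omega^\nu_j)/J$. Then $\omega^\nu$ has mean zero and $\omega_j^\nu\ge-1/\alpha$. The coefficient of $t^\nu_j$ in $U_\lambda$ is
$$\alpha(\omega^\nu_j-3)\,\lambda(\nu)/J,\qquad\text{where }\lambda(\nu)/J\ge1/(2n).$$
By (10) and (11), $t_j^\nu=O(n)$. Apply (12) after changing this variable to $n^2$, and after changing it to $0$. For large $N$, we obtain
$$\omega^\nu_j\le4,\qquad\text{and}\qquad t_j^\nu=o(1)\ \text{ whenever }\ \omega^\nu_j\le2.\tag{13}$$

**Step 2: the output is almost pure.** Write $(s,y,b)$ as the expectation of the pure point of a random assignment $\tilde s$. Then
$$b_\ell-\zeta y_\ell^2=\mathbb EP_\ell(\tilde s)+\zeta\operatorname{Var}Y_\ell(\tilde s).$$
Draw a leaf from $\lambda$ one coordinate at a time. By (8) and (13), Lemma 5.3 applies to the sequences $(G_i)$ of any two assignments. The map $\chi\circ\Delta$ is $(60/\epsilon)$-Lipschitz, and conditional probabilities are at most $2/J$. Therefore
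$$\sum_\ell\lambda_\ell\,\mathbb E\big(Y_\ell(\tilde s)-Y_\ell(s)\big)^2\le C_0V,\qquad V:=\sum_\nu\lambda(\nu)\,\mathbb E\|\tilde s^\nu-s^\nu\|^2.\tag{14}$$

Replace $(s,y,b)$ by the pure point of $s$. This preserves feasibility and increases $U_\lambda$ by
$$\tfrac12V-\zeta\sum_\ell\lambda_\ell\operatorname{Var}Y_\ell(\tilde s)\ge\tfrac14V.$$
Hence $V=O(n^{-2})$ by (12). Since $\lambda_\ell\ge1/(2n)$, inequality (14) gives, for every leaf,
$$y_\ell=Y_\ell(s)+o(1),\qquad b_\ell-\zeta y_\ell^2-\sum_ih^{\nu_i}\le C_1D+o(1).\tag{15}$$

**Step 3: every node computes a projection.** The point obtained by the replacement in Step 2 also satisfies (12). At pure points, $U_\lambda$ splits over the nodes. The part involving $(s^\nu,h^\nu)$ is
$$\lambda(\nu)\big[\langle\omega^\nu,z^\nu+v^\nu\rangle-\tfrac12\|s^\nu\|^2-h^\nu\big].$$
With $h^\nu=\sigma_\Gamma(v^\nu)$, the bracket is $1$-strongly concave. By Moreau's decomposition, its maximizer is
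$$s_*^\nu=(\omega^\nu,\ \omega^\nu-w^\nu),$$
where $w^\nu$ is the projection of $\omega^\nu$ onto $\Gamma$. By (13), $s_*^\nu\in S$. Thus (12) gives $\lambda(\nu)\|s^\nu-s_*^\nu\|^2=O(n^{-2})$, and consequently
$$\|s^\nu-s_*^\nu\|_\infty=o(1).\tag{16}$$

**Step 4: every node has many good children.** By (16), the query $A(z^\nu-v^\nu)$ is within distance $\epsilon$ of $A(w^\nu)$. Lemma 5.2 therefore gives $\operatorname{gap}(w^\nu)>\epsilon$. The vector $\omega^\nu-w^\nu$ is normal to $\Gamma$ at $w^\nu$, so
$$\epsilon<\max_{w'\in\Gamma}\langle w'-w^\nu,\Delta(s_*^\nu)\rangle\le2\|\Delta(s_*^\nu)\|_1.$$
As $\Delta(s_*^\nu)$ has mean zero, its positive part has mean above $\epsilon/4$.

Call child $j$ *good* if $\Delta_j(s_*^\nu)\ge\epsilon/8$. By (7), at least a fraction $\varphi$ of the children are good. A good child has $\chi(\Delta_j(s^\nu))=1$ by (16). It also has $\omega^\nu_j\le2$ by (7), and hence $t^\nu_j=o(1)$ by (13).

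**Step 5: the test fails.** At least a fraction $\varphi^D$ of the leaves pass only through good children. By (15), each such leaf satisfies
$$y_\ell=D+o(1),\qquad U_\ell(x)\le C_1D+o(1).$$
The $t$-terms of $U_{\lambda^0}$ are nonpositive, so (15) also gives $U_{\lambda^0}(x)\le C_1D+o(1)$.

Let $\mu$ be the average of $\lambda^0$ and the uniform distribution on these leaves. Then $\mu\in\Lambda$ and $U_\mu(x_0)\ge-C_1D$. Inequality (11) yields
$$2C_1D\ge\tfrac12\beta\zeta D^2-o(1).$$
This contradicts (9) for large $N$. ∎

### 5.3 The unconstrained case

The preceding construction needs the set $X$. In the unconstrained setting of [6], we can hide $\Gamma$ in the ordering cone instead.

**Theorem 5.5.** *There are absolute constants $\beta_0<1/2$ and $\eta_0,c>0$ such that the following holds for infinitely many $n$. There are a quadratic map $f^1:\mathbb R^n\to\mathbb R^n$ and a random cone $K$ that satisfy Assumption 2.1 with $p=1$, $X=\mathbb R^n$ and $\kappa\le2$. For $\beta\in[\beta_0,1/2]$, a randomized algorithm that accesses $K$ through at most $\exp(cn)$ evaluations of $\Psi_e$ and a subgradient finds a $\beta$-admissible $\eta_0$-exact direction at $0$ with probability $o(1)$.*

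*Proof.* Put $\delta=\epsilon/15$, $\beta_0=\frac12-\delta^3$ and $\eta_0=\delta^6$. On $\mathbb R\times E$, which has dimension $n=2N+2$, define
$$f_w(s,v)=\tfrac12(s-1)^2+\tfrac12\|v\|^2+\delta\langle(s-1)w+(s-2)A(w),v\rangle.$$
This is affine in $w\in E$. It is therefore the inner product of $(1,w)$ with a fixed quadratic map $f^1$. Take $K^*=\operatorname{cone}(\{1\}\times\Gamma)$ and $e=(1,0)$. Then $K$ is pointed and solid, and $\Psi_e(z_0,z)=z_0+\sigma_\Gamma(z)$. For $w\in\Gamma$, the eigenvalues of $\nabla^2f_w$ lie in $[1-2\delta,1+2\delta]$. Hence $\kappa\le2$ and $\theta\le1$.

Let $u=(s,v)$ be $\beta$-admissible and $\eta_0$-exact. Then $\|\nabla f_w(u)\|\le2\delta^3$ for some $w\in\Gamma$. The gradient of $f_w$ at $(1,\delta A(w))$ has norm at most $2\delta^2$, so $u$ is within $3\delta^2$ of that point. For every $w'\in\Gamma$,
$$\langle\nabla f_{w'}(u),u\rangle=s(s-1)+\|v\|^2+\delta\langle(2s-1)w'+(2s-2)A(w'),v\rangle.$$
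The last term differs from $\delta^2\langle w',A(w)\rangle$ by at most $4\delta^3$.

The left side equals $q_{w'}(u)-d_{w'}(u)$. By admissibility, it is at most $\frac{1-2\beta}{1-\beta}q_{w'}(u)\le4\delta^3$. For $w'=w$, it is at least $-3\delta^3$. Subtracting gives $\operatorname{gap}(w)\le15\delta=\epsilon$. Moreover, $\|v/\delta-A(w)\|\le3\delta$. Lemma 5.2, with $v/\delta$ as one further query, completes the proof. ∎

## 6. Conclusion

We studied directions that solve the Newton model of a strongly convex set optimization problem and pass the cone-ordered Armijo test on that model with a unit step. We proved that

(i) the Newton direction is guaranteed to qualify exactly for $\beta\le1/(1+\kappa)$, although some direction qualifies for every $\beta\le1/2$ (Section 3);

(ii) $O(\log\kappa)$ convex subproblems suffice for $\beta$ of order $1/\log\kappa$, and they give quadratic convergence at regular points when the Hessians are Lipschitz continuous (Theorems 4.1 and 4.2); and

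(iii) under a convex constraint given by a separation oracle, polynomially many calls cannot improve this order (Theorem 5.4).

For unconstrained problems, a gap remains. Theorem 4.1 handles $\beta$ of order $1/\log\kappa$, while Theorem 5.5 excludes only an interval next to $1/2$. We do not know whether some fixed $\beta>0$ is tractable for all $\kappa$ when $X=\mathbb R^n$.
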